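# Storage replenishment routing in a warehouse: Logarithmic hardness and matching algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the storage replenishment routing problem (SRRP), a worker tops off the item slots of a single-block parallel-aisle warehouse from a reserve area over successive cycles. Stockouts are forbidden, each cycle may have a time limit and a load capacity, and the total replenishment time is minimized. Çelik, Archetti and Süral showed that the problem is strongly $\mathcal{NP}$-hard.

We determine how well it can be approximated. Let $N$ be the number of slots times the number of cycles, and fix $\varepsilon>0$. Approximating the SRRP within $(1-\varepsilon)\ln N$ is $\mathcal{NP}$-hard, even with one aisle and neither limit. It is also $\mathcal{NP}$-hard to tell a feasible instance from one that stays infeasible when its time limit is multiplied by $(1-\varepsilon)\ln N$. Both bounds are tight. Given a feasible instance, a deterministic polynomial-time algorithm finds a stockout-free plan that exceeds the optimal total time and the time limit by a factor of at most $(1+\varepsilon)\ln N+O_\varepsilon(1)$, and the load capacity by a factor of $O_\varepsilon(1)$. If reserve stock is ample and there is no load capacity, the two logarithmic factors can be replaced by constants. For every fixed number of cycles, the SRRP is solvable in pseudo-polynomial time, even with both limits.

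**Keywords:** Routing, storage replenishment, inventory routing, computational complexity, approximation algorithms

## 1. Introduction

Many warehouses pick orders from a compact forward area and refill it from a bulk reserve area. When refilling and picking alternate, the time available for refilling is short. The choice of which slots to refill in each cycle then interacts with the route of the worker.

Çelik et al. (2022) formalized these decisions as the *storage replenishment routing problem* (SRRP). They showed that the problem is polynomially solvable for one cycle and $\mathcal{NP}$-hard for two, with a pseudo-polynomial algorithm for two cycles without load capacity. Their main complexity result, Theorem 4 of that paper, is strong $\mathcal{NP}$-hardness for three or more cycles.

These reductions work by making it hard to meet the time limit exactly. They leave open whether the problem becomes easy if some overtime is allowed, or if the time limit is removed. We show that neither change makes it easy. Writing $N$ for the number of slot–cycle pairs, the best factor attainable in polynomial time is asymptotically $\ln N$, unless $\mathcal P=\mathcal{NP}$. This holds for the total time when the limits are absent or may be exceeded, and it also holds for the overrun of the time limit. The hard instances use shortages in the reserve area, which allow an item to be replenished only in certain cycles.

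Section 2 reviews related work. Section 3 recasts the SRRP as a covering problem and gives the complexity results. Section 4 develops the matching algorithm, Section 5 treats ample reserve stock, and Section 6 concludes.

## 2. Literature Review

Our results draw on warehouse routing, inventory routing, and the approximation of covering and scheduling problems.

### 2.1. Warehouse Routing

Ratliff & Rosenthal (1983) solve the single-block picker routing problem by dynamic programming. Pansart et al. (2018) treat any fixed number of blocks, whereas the problem with arbitrarily many blocks is strongly $\mathcal{NP}$-hard (Prunet et al., 2025). Heßler & Irnich (2024) use the state space of the dynamic program as a flow network inside a larger model, as we do in Section 4. Döring et al. (2025) study capacitated vehicle routing on graphs of bounded treewidth, without inventories.

For the SRRP itself, we know of no complexity results beyond those of Çelik et al. (2022), and of no approximation guarantee.

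### 2.2. Inventory Routing

Baller et al. (2020) classify inventory routing problems in which the routing is easy. With unlimited supply and unrestricted routes, constant approximation factors are known on trees (Cheung et al., 2016), and a doubly logarithmic factor is known in general metrics (Bosman & Olver, 2020). Bosman et al. (2017) approximate the longest daily route on a tree within a constant factor when each client has a fixed turnover time. Section 5 allows time-varying demand and bounds the total time and the longest route together.

Set cover is known to embed in multi-retailer lot sizing with time-dependent ordering costs (Chan et al., 2002; see Levi et al., 2008). The SRRP has no such costs, and we obtain the same effect from reserve arrivals.

### 2.3. Covering and Scheduling

The $\ln n$ threshold for set cover is due to Feige (1998). Moshkovitz (2015) and Dinur & Steurer (2014) established it under $\mathcal P\ne\mathcal{NP}$.

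The closest work to our treatment of the time limit is that of Jansen et al. (2019) on scheduling with setup times. They obtain a logarithmic guarantee by randomized rounding, and a lower bound of the same order by a randomized reduction from set cover. We borrow their idea of spreading copies of one set cover instance over the machines, which here are cycles. Our reduction is deterministic and gives the exact leading constant.

We also use conditional expectations (Raghavan, 1988) and iterative rounding (Karp et al., 1987; Lenstra et al., 1990; Singh & Lau, 2015).

### 2.4. Our Contributions

1. We strengthen strong $\mathcal{NP}$-hardness to two $(1-\varepsilon)\ln N$ inapproximability bounds, one for the total time and one for the time limit (Theorem 2).
2. We match both bounds with a single algorithm, which exceeds the load capacity by only a constant factor (Theorem 3).
3. We identify two easier cases. Any fixed number of cycles admits a pseudo-polynomial algorithm, even with load capacity (Theorem 1). Ample reserve stock without load capacity admits constant factors for the total time and the time limit (Theorem 4).

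## 3. Problem Definition and Covering Model

We first define the problem and derive two reformulations, one for the inventories and one for the routes. We then use them to analyze its complexity.

### 3.1. Problem Definition

The warehouse has parallel aisles of length $H$, joined by a front and a back cross aisle. The vertices of its graph are the aisle ends, $n$ slots, and a depot on the front cross aisle. Edge lengths are travel times and may be zero. A *route* is a closed walk from the depot together with a set of slots on the walk that are replenished. Its time is the length of the walk plus the replenishment times $s_i$ of these slots.

There are $T$ cycles, and $N=nT$. Slot $i$ has capacity $U_i$, initial forward stock $I_i\le U_i$, and initial reserve stock $I_i'$. In cycle $t$:

1. $p_{it}$ units arrive in the reserve area;
2. the route is performed, and each replenished slot is filled to capacity from its reserve stock;
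3. $r_{it}\le U_i$ units are picked.

All data are nonnegative integers. A *plan* gives one route, possibly empty, for each cycle and keeps all stocks nonnegative. It is *feasible* if every route takes time at most $L$ and delivers at most $Q$ units. The limits $L$ and $Q$ are positive and may be infinite, in which case we call them absent. The minimum total time of a feasible plan is $\mathrm{OPT}$. This is model (1)–(20) of Çelik et al. (2022), with each replenishment time counted once per visit.

Feasibility is already $\mathcal{NP}$-hard to decide, so approximation algorithms must be allowed to exceed the limits. An *$(\alpha,\beta,\gamma)$-plan* is a plan with total time at most $\alpha\,\mathrm{OPT}$ in which every cycle takes time at most $\beta L$ and delivers at most $\gamma Q$ units. The inventory constraints and the top-off rule are never relaxed.

### 3.2. A Covering Model for the Inventories

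Define the nondecreasing sequence
$$D_i(0)=0,\qquad D_i(t)=U_i-I_i+\sum_{j<t}r_{ij}\quad(1\le t\le T+1),$$
and let
$$A_i=\Big\{1\le t\le T: D_i(t)\le I_i'+\sum_{j\le t}p_{ij}\Big\},\qquad \ell_i=\min\{u\ge 0: D_i(T+1)-D_i(u)\le U_i\}.$$
Note that $\ell_i\le T$. The differences $D_i(t)-D_i(u)$ are the delivery quantities in the formulation of Solyalı & Süral (2011).

A *delivery* is a triple $(i,u,t)$ with $0\le u<t$ and $t\in A_i$ whose *weight* $D_i(t)-D_i(u)$ is at most $\min\{U_i,Q\}$. A *requirement* is a pair $(i,j)$ with $1\le j\le \ell_i$, so there are at most $N$ requirements. The delivery $(i,u,t)$ *covers* $(i,j)$ if $u<j\le t$. Increasing $u$ while keeping $u<t$ gives another delivery of no larger weight. We call this *trimming*.

**Lemma 1.** *(a) Let $t_0=0$. Replenishing slot $i$ in cycles $t_1<\dots<t_r$ keeps its stocks nonnegative if and only if $t_r\ge\ell_i$ and, for $1\le a\le r$, we have $t_a\in A_i$ and $D_i(t_a)-D_i(t_{a-1})\le U_i$. This difference is the amount delivered in cycle $t_a$. In particular, the deliveries $(i,t_{a-1},t_a)$ of a feasible plan cover all requirements.*

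*(b) From any set of deliveries covering all requirements, one can select in polynomial time replenishment cycles that satisfy (a). Slot $i$ is replenished in cycle $t$ only if the set contains a delivery $(i,u,t)$, and it receives at most the weight of that delivery.*

*Proof.* (a) After a replenishment in cycle $t$, the cumulative amount delivered to slot $i$ is $D_i(t)$, regardless of earlier visits. Hence the reserve stock stays nonnegative exactly when all visits lie in $A_i$. Let $u$ be the last visit up to cycle $j$, or $0$ if there is none. The forward stock after picking in cycle $j$ is $U_i-(D_i(j+1)-D_i(u))$. Since $D_i$ is nondecreasing, this gives the remaining conditions.

(b) Start with $u=0$. While $u<\ell_i$, choose a delivery $(i,u',t)$ covering $(i,u+1)$, replenish in cycle $t$, and set $u=t$. At each step $u'\le u<t$, so the amount delivered is at most $D_i(t)-D_i(u')\le U_i$. □

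### 3.3. A Network Model for the Routes

A route that traverses an edge three or more times can drop two traversals. We therefore consider only routes that use each edge at most twice. The next lemma is an edge-by-edge form of the method of Ratliff & Rosenthal (1983), as in Pansart et al. (2018).

**Lemma 2.** *One can construct a layered acyclic network, with linearly many layers and $O(1)$ nodes per layer, whose source–sink paths represent exactly these routes. The time of a route is the sum of its arc times. For each slot, the arcs of one designated layer specify whether it is replenished.*

*Proof.* By Euler's theorem, multiplicities in $\{0,1,2\}$ describe a closed walk from the depot exactly when all degrees are even and all used edges are connected to the depot.

Scan the aisles from left to right, and each aisle from front to back. Each step activates a vertex, chooses the multiplicity of an edge between active vertices, or retires a vertex whose edges have all been processed. The depot is always active. At most five vertices need to be active at once: the depot, the two ends of the current aisle, and two consecutive vertices.

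A state records the degree parity of each active vertex, whether it meets a used edge, and which active vertices are connected by used edges. A vertex may retire only if its degree is even and, if it meets a used edge, it is connected to another active vertex. A slot that meets a used edge may be replenished when it retires, at time $s_i$.

Every valid choice of multiplicities passes these tests. Conversely, if the tests are passed, reverse induction on the retirement order connects every used vertex to the depot. The degree of the depot is even because all other degrees are. □

### 3.4. Computational Complexity of the SRRP

We begin with short planning horizons.

**Theorem 1.** *The SRRP can be solved in time $2^{O(T)}(L+1)^T(Q+1)^T$ times a polynomial in the input length. The factor belonging to an absent limit is omitted.*

*Proof.* Traverse $T$ copies of the network of Lemma 2 simultaneously. A state consists of one node in each copy, together with the time and load accumulated in each cycle, for each limit that is present. States exceeding a limit are deleted.

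In the layer of slot $i$, a joint transition specifies the entire set of cycles in which $i$ is replenished. We allow it only if this set satisfies Lemma 1(a), which also gives the load added to each cycle. Source–sink paths then correspond to feasible plans. Each layer has $2^{O(T)}(L+1)^T(Q+1)^T$ states, each with $2^{O(T)}$ transitions, and a shortest path gives an optimal plan. □

**Corollary 1.** *For every fixed $T$, the SRRP with time limit and load capacity is solvable in pseudo-polynomial time. It is therefore not strongly $\mathcal{NP}$-hard unless $\mathcal P=\mathcal{NP}$.*

This qualifies Theorem 4 of Çelik et al. (2022), which is stated for three or more cycles. The reduction there uses $m$ cycles for $3m$ numbers. It proves strong $\mathcal{NP}$-hardness when $T$ is part of the input, and the statement must be read in that sense.

The exponent of $Q$ in Theorem 1 cannot be reduced to $o(T)$ under the Exponential Time Hypothesis. To see this, take initially empty slots with sufficient reserve stock, and demand $U_i$ in the last cycle only. Feasibility is then bin packing with $T$ bins of size $Q$, for which Bringmann et al. (2026) rule out time $2^{o(n)}Q^{o(T)}$.

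We now let $T$ be part of the input. The first step is to show that reserve arrivals can restrict a slot to any prescribed set of cycles.

**Lemma 3.** *Let $A\subseteq\{1,\dots,T\}$ be nonempty. Give slot $i$ the data $U_i=T$, $I_i=T-1$, $I_i'=0$, and $r_{it}=1$ for all $t$. There are arrivals $p_{it}\le T$ for which the sets of replenishment cycles satisfying Lemma 1(a) are exactly the nonempty subsets of $A$.*

*Proof.* Here $D_i(t)=t$ and $\ell_i=1$, and $D_i(t)-D_i(u)\le U_i$ whenever $t\le T$. Let the cumulative arrivals up to cycle $t$ equal the largest element of $A\cup\{0\}$ that is at most $t$. They reach $t$ exactly when $t\in A$, so $A_i=A$. □

We need the hardness of set cover with few sets. This form is implicit in Moshkovitz (2015) and Dinur & Steurer (2014); see also Cygan et al. (2020). Appendix A derives it from published statements.

**Lemma 4.** *Fix $\eta\in(0,1)$. Given sets $S_0,\dots,S_{m-1}$ with union $X$ and an integer $k$, where $k\le m\le |X|^\eta$, it is $\mathcal{NP}$-hard to distinguish the following cases:*

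- *(yes) some $k$ sets cover $X$;*
- *(no) every cover has more than $(1-\eta)k\ln|X|$ sets.*

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The following hold even with no load capacity, zero replenishment times, identical slot capacities, unit demands, and polynomially bounded data.*

*(a) For a single aisle and no time limit, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le C$ from $\mathrm{OPT}>(1-\varepsilon)(\ln N)\,C$, where $C$ is given.*

*(b) It is $\mathcal{NP}$-hard to distinguish feasible instances from instances that remain infeasible when $L$ is replaced by $(1-\varepsilon)(\ln N)\,L$.*

*Proof.* Take an instance of Lemma 4 with $\eta=\varepsilon/5$ and $X=\{1,\dots,x\}$. Let $R=\lceil (x+m)/\eta\rceil$. All aisles have length $2R+x+1$, and the depot is at the front of the first aisle.

(a) Place slot $e\in X$ at depth $R+e$, and create one cycle for each set. By Lemma 3, we can require that slot $e$ be replenished at least once, and only in cycles whose sets contain $e$.

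In the yes case, $k$ trips suffice, so $\mathrm{OPT}\le C:=2k(R+x)\le 2kR(1+\eta)$. In any plan, the cycles with a replenishment form a cover, and each takes time at least $2R$. Since $N=xm\le x^{1+\eta}$, the no case gives
$$\frac{\mathrm{OPT}}{C}>\frac{1-\eta}{1+\eta}\ln x\ \ge\ \frac{1-\eta}{(1+\eta)^2}\ln N\ \ge\ (1-\varepsilon)\ln N .$$

(b) Use $m$ aisles at unit spacing, indexed by $h\in\mathbb Z_m$. Aisle $h$ has a slot $(h,e)$ at depth $R+e$ for each $e\in X$. There are $km$ cycles, indexed in any order by the pairs $(j,\sigma)\in\{1,\dots,k\}\times\mathbb Z_m$. By Lemma 3, we require that slot $(h,e)$ be replenished at least once, and only in cycles $(j,\sigma)$ with $e\in S_{\sigma+h}$. Set $L=2(R+x+m)\le 2R(1+\eta)$.

In the yes case, let $S_{c_1},\dots,S_{c_k}$ be a cover. In cycle $(j,\sigma)$, visit only aisle $h=c_j-\sigma$ and replenish the slots $(h,e)$ with $e\in S_{c_j}$. This is allowed and takes time at most $L$. If $e\in S_{c_j}$, then slot $(h,e)$ is replenished in cycle $(j,c_j-h)$. Hence the instance is feasible.

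In the no case, consider a plan whose cycles each take time at most $\beta L$. Every slot is at distance at least $R$ from both ends of its aisle. A cycle therefore replenishes slots in at most $\beta L/(2R)\le\beta(1+\eta)$ aisles. For each aisle $h$, the sets $S_{\sigma+h}$ of the cycles that replenish in it cover $X$. Counting aisle–cycle pairs gives
$$km\,\beta(1+\eta)>m(1-\eta)k\ln x .$$
Since $N=xkm^2\le x^{1+3\eta}$, we obtain
$$\beta>\frac{1-\eta}{(1+\eta)(1+3\eta)}\ln N\ \ge\ (1-\varepsilon)\ln N. \qquad\square$$

## 4. A Matching Approximation Algorithm

The algorithm has three steps. It solves a linear relaxation, merges about $\ln N$ routes in each cycle, and discards most of their deliveries. Merging alone would also multiply the load by about $\ln N$, and the last step removes this loss.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds, for any feasible SRRP instance, an $(\alpha,\alpha,\gamma)$-plan with*
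$$\alpha=(1+\varepsilon)\ln N+O_\varepsilon(1),\qquad \gamma=O_\varepsilon(1).$$
*Alternatively, one can obtain $\alpha=7\ln N+O(1)$ and $\gamma=7$.*

We use a rational $\delta\in(0,1]$ and an integer $g\ge2$, both fixed at the end of the proof.

### 4.1. The Linear Relaxation

A *loaded route* for cycle $t$ is a route together with one delivery $(i,u,t)$ for each slot $i$ that it replenishes. Its weight is the total weight of these deliveries.

**Lemma 5.** *For a feasible instance, one can compute in polynomial time a probability distribution over polynomially many loaded routes for each cycle, such that:*

1. *each loaded route has time at most $(1+\delta)L$ and weight at most $(1+\delta)Q$;*
2. *for each requirement, the probabilities of covering it sum to at least $1$ over the cycles;*
3. *the expected total time $z$ is at most $\mathrm{OPT}$.*

*Proof.* For cycle $t$, take the network of Lemma 2. Replace each arc that replenishes slot $i$ by parallel arcs, one for each delivery $(i,u,t)$.

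Let $\lambda$ be the number of arcs on a source–sink path. For each limit that is present, round arc times down to multiples of $\delta L/\lambda$, or arc weights down to multiples of $\delta Q/\lambda$. Add the accumulated rounded values to the nodes, keeping only values up to $L$ and $Q$. The resulting network has polynomial size. It represents every loaded route that meets the limits, and all its paths satisfy property 1.

Send one unit of flow through each cycle's network. For each requirement, demand total flow at least $1$ on the arcs whose deliveries cover it. Minimize the total unrounded time. By Lemma 1(a), an optimal plan is a feasible solution of this linear program. Decompose an optimal flow into paths. Each path has at most one delivery per slot, so property 2 follows. □

### 4.2. Selecting the Routes

Set
$$q=\left\lceil\frac{\ln(2N/\delta)}{g-1-\ln g}\right\rceil,\qquad K=gq .$$

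**Lemma 6.** *One can deterministically select $K$ loaded routes per cycle from these distributions, with repetitions, so that their total time is at most $(1+\delta)Kz$ and every requirement is covered at least $q$ times.*

*Proof.* Draw $K$ loaded routes independently for each cycle. Let $C$ be their total time, and let $Y_e$ be the number that cover requirement $e$. By independence and property 2,
$$\mathbb E\big[g^{\,q-Y_e}\big]\le g^q e^{-(1-1/g)K}=e^{-q(g-1-\ln g)}\le\frac{\delta}{2N}.$$
Define
$$\Phi=\frac{C}{(1+\delta)Kz}+\sum_e g^{\,q-Y_e}.$$
If $z=0$, then $C=0$ always, and we omit the first term. We have $\mathbb E[\Phi]\le 1/(1+\delta)+\delta/2\le1$.

Conditional expectations of $\Phi$ are sums of explicit products and can be computed in polynomial time. Fix the draws one at a time without increasing the conditional expectation. The outcome has $\Phi\le1$, which gives both claims. □

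### 4.3. Reducing the Loads

We use the following standard rounding lemma, with a proof in the style of Singh & Lau (2015).

**Lemma 7.** *Suppose that finitely many groups each have finitely many options. Option $o$ has a vector $a_o\in\mathbb Q_{\ge0}^T$ with coordinate sum at most $\Delta$. Given a probability distribution on each group, let $b$ be the expected sum of the chosen vectors. In polynomial time, one can choose one option per group so that coordinate $t$ of the sum is at most $b_t+\Delta$ for every $t$.*

*Proof.* Consider the nonempty polytope of vectors $\mu\ge0$ that sum to $1$ on each group and satisfy $\sum_o a_{ot}\mu_o\le b_t$ for $t\in\mathcal R$. Initially $\mathcal R=\{1,\dots,T\}$. Compute a vertex and permanently fix its integral variables.

Suppose that the set $F$ of fractional variables is nonempty and meets $h$ groups. Then $2h\le|F|\le h+|\mathcal R|$. Hence $\mathcal R\neq\emptyset$ and $\sum_{o\in F}(1-\mu_o)=|F|-h\le|\mathcal R|$. By averaging, some $t\in\mathcal R$ satisfies $\sum_{o\in F}(1-\mu_o)a_{ot}\le\Delta$. Coordinate $t$ then stays at most $b_t+\Delta$ however the variables in $F$ are rounded. Remove $t$ from $\mathcal R$ and repeat. □

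**Lemma 8.** *By choosing and trimming deliveries of the routes selected in Lemma 6, one can cover all requirements with total weight at most $(2g(1+\delta)+2)Q$ in every cycle.*

*Proof.* There is nothing to prove if $Q=\infty$. Otherwise, regard repeated deliveries as distinct copies.

*Blocks.* Split the requirements of each slot $i$, from left to right, into blocks $\{a+1,\dots,b\}$. Here $b\le\ell_i$ is maximal subject to $D_i(b)-D_i(a)\le Q$. Blocks are nonempty, since each requirement is covered by a delivery of weight at most $Q$.

A delivery meets at most two blocks. Otherwise it would cover a whole block and the first requirement of the next one, and its weight would exceed $Q$ by maximality.

*Chains.* For each block we build $q$ chains of deliveries, using each copy at most once within the block. All chains initially end at $a$. Scan $j=a+1,\dots,b$. Extend each chain that ends at $j-1$ by an unused copy covering $(i,j)$, trimmed to start at $j-1$.

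Enough copies are available. At least $q$ copies cover $(i,j)$, and any of them already used in this block is the last link of a chain that needs no extension.

A finished chain has endpoints $a=t_0<\dots<t_r$ with $t_{r-1}<b\le t_r$. It covers the block, and its total weight is
$$\big(D_i(t_{r-1})-D_i(a)\big)+\big(D_i(t_r)-D_i(t_{r-1})\big)\le 2Q .$$

*Rounding.* Apply Lemma 7 with blocks as groups and chains as options, each chain having probability $1/q$. The vector of a chain lists its weight in each cycle, so we may take $\Delta=2Q$. Each copy is used in at most two chains overall. The expected weight in a cycle is therefore at most $2K(1+\delta)Q/q=2g(1+\delta)Q$. The chosen chains cover all requirements and satisfy the stated bound. □

*Proof of Theorem 3.* Apply Lemma 1(b) to the deliveries of Lemma 8. In each cycle, concatenate the $K$ selected walks and replenish only the slots chosen by Lemma 1(b), once each. This gives an $(\alpha,\alpha,\gamma)$-plan with
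$$\alpha=(1+\delta)K\le\frac{(1+\delta)\,g}{g-1-\ln g}\,\ln\frac{2N}{\delta}+(1+\delta)g,\qquad \gamma=2g(1+\delta)+2 .$$
For the first claim, take $\delta\le\varepsilon/3$ and $g$ large enough that $g/(g-1-\ln g)\le1+\varepsilon/3$. For the second, take $g=2$ and $\delta=1/20$. □

**Corollary 2.** *Unless $\mathcal P=\mathcal{NP}$, the leading term $\ln N$ in Theorem 3 is best possible for the total time, however far the two limits may be exceeded. It is also best possible for the time limit, whatever the total time and load. When both limits are absent, the approximation threshold of the SRRP is $\ln N$.*

## 5. Warehouses with Ample Reserve Stock

We say that reserve stock is *ample* if $A_i=\{1,\dots,T\}$ for every slot. Without a load capacity, this assumption removes the logarithmic barrier. We have not tried to optimize the constants.

**Theorem 4.** *There is an absolute constant $c$ such that, for any feasible instance with ample reserve stock and no load capacity, a plan with total time at most $c\cdot\mathrm{OPT}$ and cycle times at most $cL$ can be found in polynomial time.*

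The proof first replaces route times by weights in a forest with three levels. Let $d_i$ be the distance of slot $i$ from the depot, and let $h_i$ be its distance from the nearer end of its aisle. A slot at depth at most $H/2$ lies in the front half of its aisle, and any other slot lies in the back half. Write $\langle a\rangle$ for the least power of two that is at least $a$, with $\langle0\rangle=0$. The nodes of the forest are the following *zones*:

- A level-1 zone consists of the slots with a given $\langle d_i\rangle$, which is its weight.
- A level-2 zone consists of the slots of a level-1 zone that lie in a given half-aisle and have a given $\langle h_i\rangle$, which is its weight.
- A level-3 zone is a single slot $i$ and has weight $s_i$.

Let $w_v$ be the weight of zone $v$. For a set $S$ of slots, let $w(S)$ be the total weight of the zones meeting $S$, and let $f(S)$ be the minimum time of a route replenishing $S$.

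**Lemma 9.** *$w(S)/10\le f(S)\le12\,w(S)$.*

*Proof.* Assume $S\ne\emptyset$, and let $\Delta=\max_{i\in S}\langle d_i\rangle$.

For the upper bound, take the part of the front cross aisle within horizontal distance $\Delta$ of the depot. If $S$ has a slot in a back half, then $H\le2\Delta$. In that case, add the aisle of that slot and the corresponding part of the back cross aisle. The length so far is at most $6\Delta$. Join each slot of $S$ to the nearer end of its aisle, which adds at most the level-2 weight of $S$. Doubling this connected graph and adding the replenishment times gives the bound.

For the lower bound, let $\tau$ be the travel time of a route replenishing $S$. The level-1 weight is at most $2\Delta\le4\max_{i\in S} d_i\le2\tau$.

Within one half-aisle, slots with the same $\langle h_i\rangle$ have distances $d_i$ within a factor of two of each other. They therefore lie in at most two level-1 zones. If $h$ is the largest $h_i$ among the slots of $S$ in an aisle, each half of that aisle contributes level-2 weight at most $4\langle h\rangle\le 8h$. The route travels at least $2h$ inside the aisle, so the total level-2 weight is at most $8\tau$. The level-3 weight equals the replenishment time. □

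*Proof of Theorem 4.* Apply Lemma 5 with $\delta=1$. Let $y_{vt}$ be the probability that the route of cycle $t$ replenishes a slot of zone $v$. Define the *work* $W_{vt}=\sum_u w_uy_{ut}$, where $u$ ranges over $v$ and its descendants. Every route has time at most $2L$, so Lemma 9 gives
$$y_{ut}\le y_{vt}\ \text{ for descendants $u$ of $v$},\qquad W_{vt}\le20L\,y_{vt}. \tag{1}$$
It also shows that the total work of the level-1 zones is at most $20L$ in each cycle, and that $\sum_{v,t}w_vy_{vt}\le10\,\mathrm{OPT}$.

The *window* of a requirement $(i,j)$ is the interval of cycles $t\ge j$ with $D_i(t)-D_i(j-1)\le U_i$. Since reserve stock is ample, these are exactly the cycles in which the requirement can be covered. Each window $J$ of slot $i$ has *mass* $\sum_{t\in J}y_{it}\ge1$. By Lemma 1(b), it suffices to schedule a visit in every window.

We process levels 1, 2 and 3 in turn, and let $\kappa=1/13$. Each round will preserve (1) for the current and lower levels, and will reduce the mass of any window by at most $4\kappa$.

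*Cutting into pieces.* Consider a zone $v$ of the current level. If $\sum_ty_{vt}<\kappa$, discard $v$ and its descendants. None of its slots has a window, since all windows still have mass at least $1-8\kappa>\kappa$.

Otherwise, lay $y_{v1},\dots,y_{vT}$ end to end and cut the resulting interval into pieces with lengths in $[\kappa,2\kappa)$. Let $\theta_{Pt}$ be the fraction of $y_{vt}$ that lies in piece $P$, with $\theta_{Pt}=0$ if $y_{vt}=0$. By (1), the work $W_P=\sum_t\theta_{Pt}W_{vt}$ of a piece satisfies
$$\kappa w_v\le W_P\le 40\kappa L\le4L .$$

*Assigning the pieces.* Suppose that the zones of the current level have total work at most $B$ in every cycle. Assign piece $P$ to cycle $t$ with probability $\theta_{Pt}W_{vt}/W_P$. If $W_P=0$, use any cycle with $\theta_{Pt}>0$. The expected work assigned to each cycle is at most $B$. Lemma 7 then assigns each piece to one cycle with $\theta_{Pt}>0$, so that every cycle receives work at most $B+4L$.

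We *open* $v$ in the cycle assigned to $P$. For $u=v$ and for each descendant $u$ of $v$, we move the amounts $\theta_{Pt}y_{ut}$, for all $t$, to that cycle.

This move preserves (1), because those inequalities are linear and homogeneous. It also preserves each sum $\sum_ty_{ut}$. At most two pieces of $v$ have mass both inside and outside a given window, and each carries at most $2\kappa$ of the slot's mass. Hence the window loses at most $4\kappa$, as required.

*The resulting plan.* After three rounds, every window has mass at least $1-12\kappa>0$, so its slot is opened in some cycle of the window. A zone is opened only in cycles where its parent is open. If $S_t$ is the set of slots opened in cycle $t$, then $w(S_t)$ is at most the total weight opened in that cycle.

The three rounds assign work at most $24L$, $28L$ and $32L$ to a cycle. Since $w_v\le13W_P$, we get $w(S_t)\le 13\cdot84L$. Zone $v$ is opened at most $13\sum_ty_{vt}$ times, so $\sum_tw(S_t)\le130\,\mathrm{OPT}$. The routes constructed in Lemma 9 complete the proof, with $c=12\cdot13\cdot84$. □

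## 6. Conclusions and Further Research Directions

The difficulty of the SRRP goes well beyond fitting replenishments exactly into a time limit. Over long horizons, reserve shortages force a loss of asymptotically $\ln N$ in the total time or in the cycle length, unless $\mathcal P=\mathcal{NP}$. One algorithm attains both bounds while exceeding the load capacity by a constant factor. Fixed horizons admit pseudo-polynomial algorithms, and ample reserve stock without load capacity admits constant factors.

Three questions remain open. The first is whether Theorem 4 extends to finite load capacity. The second is whether the load factor in Theorem 3 can be made independent of $\varepsilon$ while keeping the leading constant $1+\varepsilon$. The third is whether $\ln N$ can be replaced by $\ln n$ when the number of cycles is much larger than the number of slots.

## Appendix A. Proof of Lemma 4

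The argument follows Feige (1998) and Moshkovitz (2015), and is included to make the bound on the number of sets explicit. It uses two published results.

*Label cover* (Dinur & Steurer, 2014, Corollary 1.4). An instance is a bipartite multigraph with edge set $E$ and an alphabet $\Sigma$. Each edge $e=(a,b)$ has a possibly partial map $\pi_e:\Sigma\to\Sigma$, and a labeling $\varphi$ satisfies $e$ if $\pi_e(\varphi(a))=\varphi(b)$. For instances of size $\nu$ with $|\Sigma|\le\nu$, it is $\mathcal{NP}$-hard to decide whether some labeling satisfies all edges or every labeling satisfies at most a fraction $(\log\nu)^{-3}$ of them. By adding unused labels, we assume $|\Sigma|=\nu$.

*Anti-universal sets* (Naor et al., 1995; see Feige, 1998). For fixed $d\ge2$ and $\ell\le|\Sigma|$, there is a family $\Omega$ of maps $\Sigma\to\{1,\dots,d\}$ with
$$|\Omega|\le \big(d/(d-1)\big)^{\ell}\,\ell^{O(\log \ell)}\log|\Sigma|$$
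and the following property. If at most $\ell$ labels are each given one forbidden value, some $\omega\in\Omega$ avoids all forbidden values. The family can be constructed in time polynomial in $|\Sigma|$ and this size bound.

**Construction.** Let $\zeta=\eta/3$ and $d=\lceil1/\zeta\rceil+1$. Let $C=\lceil3d/\zeta\rceil$ and $\ell=\lceil Cd\ln\nu\rceil$, and assume that $\nu$ is large.

Make $\deg(a)$ copies of each left vertex $a$, giving $k=|E|$ copies in total. A *port* at a right vertex $b$ is a pair $(e,c)$, where $e=(a,b)$ and $c$ is a copy of $a$. A *test* is a sequence $(e_1,c_1),\dots,(e_d,c_d)$ of ports at one right vertex. There are at most $\nu^{2d}$ tests.

Let $X$ consist of all pairs (test, $\omega$) with $\omega\in\Omega$. For each copy $c$ and label $\sigma$, the set $S_{c,\sigma}$ contains such a pair if, for some $j$, we have $c_j=c$ and $\omega(\pi_{e_j}(\sigma))=j$. Duplicate elements if necessary so that $|X|\ge\nu^C$.

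The number of sets satisfies $k\le m\le\nu^2\le|X|^\eta$. Since $\ln(d/(d-1))\le(1+\zeta)/d$, we also have $\ln|X|\le(1+2\zeta)\ell/d$. The construction therefore takes polynomial time. If the sets do not cover $X$, the next paragraph shows that the label cover instance is a no instance, so we may assume that they do.

**Yes case.** Suppose that $\varphi$ satisfies all edges. Choose $S_{c,\varphi(a)}$ for each copy $c$ of each left vertex $a$. A pair (test at $b$, $\omega$) is covered through position $j=\omega(\varphi(b))$. This is a cover with $k$ sets.

**No case.** Suppose that some cover has at most $(1-\zeta)k\ell/d$ sets. Let $\Lambda(c)$ be the set of labels $\sigma$ for which it contains $S_{c,\sigma}$.

Draw a test as follows. Choose $b$ with probability proportional to its degree, and then choose $d$ independent ports at $b$. Each port consists of a uniform edge at $b$ and a uniform copy of its left end. Each $c_j$ is then uniform over the $k$ copies. By Markov's inequality, $\sum_j|\Lambda(c_j)|\le\ell$ with probability at least $\zeta$.

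For such a test, two different positions $j,j'$ must have labels $\sigma\in\Lambda(c_j)$ and $\sigma'\in\Lambda(c_{j'})$ with $\pi_{e_j}(\sigma)=\pi_{e_{j'}}(\sigma')$. Otherwise, each projected label arises from only one position. Forbidding that position as its value yields an $\omega\in\Omega$ for which (test, $\omega$) is uncovered. By symmetry, with probability at least $\zeta/d^2$, positions 1 and 2 have such labels and both lists have size at most $\ell$.

Now label the vertices independently. Each left vertex chooses a uniform copy and a uniform label from its list. Each right vertex draws a port $(e,c)$ as above and takes $\pi_e(\sigma)$ for a uniform $\sigma\in\Lambda(c)$. Undefined choices are made arbitrarily.

For a uniform edge, the ports determined by its two ends are distributed as positions 1 and 2 of a random test. The expected fraction of satisfied edges is therefore at least $\zeta/(d^2\ell^2)$. For large $\nu$ this exceeds $(\log\nu)^{-3}$, a contradiction. Hence every cover has more than
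$$(1-\zeta)\frac{k\ell}{d}\ \ge\ \frac{1-\zeta}{1+2\zeta}\,k\ln|X|\ \ge\ (1-\eta)\,k\ln|X|$$
sets. □
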